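# A converse for perfect sampling from Metropolis–Hastings chains with smooth candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corcoran and Tweedie showed that the independent Metropolis–Hastings chain is stochastically monotone and that, for an overdispersed candidate, its backward coupling time attains the geometric convergence rate of the chain. We prove a converse to both statements. Fix a positive, continuously differentiable candidate density on a compact convex body. If it depends on the current state in any way, then there is a non-empty open set of targets for which every update function gives a strictly worse rate. For the same targets, the chain is not monotone in any closed partial order that is total or has a least or greatest element. The targets can be chosen so that both conclusions hold for all blocks of steps up to a prescribed length. An example shows that some connectedness assumption on the space is needed.

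*MSC:* 60J05; 60J22; 65C05

*Keywords:* Metropolis–Hastings algorithms; Backward coupling; Efficient coupling; Stochastic monotonicity; Perfect sampling

## 1. Introduction

### 1.1. The rate of backward coupling

The method of Propp and Wilson (1996) turns a Markov chain into a source of exact draws from its invariant law. The tail of its running time can decay no faster than the chain converges, and it may decay more slowly. Corcoran and Tweedie (2002) found that nothing is lost for the independent Metropolis–Hastings (IMH) chain. Given any target with bounded ratio to the candidate, they order the states so that the chain is monotone, and obtain a coupling time with exactly the convergence rate of the chain.

The ordering and the coupling may both be tailored to the target, so one might hope to do the same with other candidates. In this paper we show that, among positive smooth candidate densities on a compact convex body, no other candidate allows this. Each of the two properties, if required for every target, characterizes independence.

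We first fix the definitions. Section 2 proves the lower bound, Section 3 gives examples, and the Appendix carries out the passage from finite chains to continuous ones.

Except in Section 3.3, $\mathsf X\subset\mathbb R^k$ is compact and convex with non-empty interior. A *candidate* is a continuous function $q>0$ on $\mathsf X\times\mathsf X$, continuously differentiable in the interior, with $\int_{\mathsf X}q(x,y)\,dy\le1$. Any missing mass represents proposals that fall outside $\mathsf X$ and are rejected. The candidate is *independent* if $q(x,y)$ does not depend on $x$. A *target* is a continuous positive probability density $\pi$ on $\mathsf X$. The Metropolis–Hastings (MH) chain has transition law

$$P(x,dy)=p(x,y)\,dy+r(x)\delta_x(dy),\qquad p(x,y)=\min\Big\{q(x,y),\ q(y,x)\frac{\pi(y)}{\pi(x)}\Big\}.$$

With $\|\cdot\|$ denoting total variation distance, put

$$d(n)=\sup_{x,y}\|P^n(x,\cdot)-P^n(y,\cdot)\|,\qquad \rho=\lim_n d(n)^{1/n}=\inf_n d(n)^{1/n}.$$

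The limit equals the infimum because $d$ is submultiplicative. Testing on the set $\{x\}$ gives

$$\rho\ge\sup_x r(x).\tag{1}$$

An *update function* is a measurable $f$ such that $f(x,\xi)$ has law $P(x,\cdot)$ when $\xi$ is uniform on $[0,1]$. We drive the paths from all states by one i.i.d. sequence of such variables. The *backward coupling time* $T$ is the least $n$ for which all paths started at time $-n$ agree at time zero.

Any two of these paths form a *co-adapted coupling* $(X_n,Y_n)$: each is a Markov chain with law $P$ relative to a common filtration. Whatever their starting points,

$$\mathsf P(T>n)\ge \mathsf P(X_n\ne Y_n).\tag{2}$$

In particular $\mathsf P(T>n)\ge d(n)$. We call $f$ *rate-optimal* if $\mathsf P(T>n)^{1/n}\to\rho$.

### 1.2. Stochastic monotonicity

By an *ordering* we mean a relation

$$x\preccurlyeq y\iff g_j(x)\le g_j(y)\ \text{ for all } j\ge1,$$

where the $g_j:\mathsf X\to[0,1]$ are continuous. A tie $x\preccurlyeq y\preccurlyeq x$ is allowed only when $p(x,\cdot)=p(y,\cdot)$. Every closed partial order on $\mathsf X$ has this form (Nachbin, 1965). Some restriction on ties is needed, since every chain is monotone when all states are tied.

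The chain is *monotone* if $P(x,U)\le P(y,U)$ whenever $x\preccurlyeq y$ and $U$ is a closed increasing set. An ordering is *connected* if any two states are joined by a finite sequence of successively comparable states. This includes total orderings, lattices, and all orderings with a least or a greatest element.

For an independent candidate, Corcoran and Tweedie (2002, Theorems 2.1 and 2.2) order the states by the value of $q(x)/\pi(x)$. This is a connected ordering in our sense, and they show that the chain is monotone in it. When all paths share the candidate and the acceptance variable, $T$ is geometric with parameter $\beta_0=\min q/\pi$. Since $\sup r=1-\beta_0$, this update function is rate-optimal by (1).

## 2. Backward coupling for general MH chains

### 2.1. Finite models

Our targets consist of a few tall, narrow peaks, between which the MH chain moves like a finite chain. We begin by describing that chain.

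A *model* is a finite set $S$ of *types*, with locations $x_i\in\mathsf X$ (not necessarily distinct), numbers $u_i>0$, and masses $\nu_i>0$ summing to one. Type $i$ represents a peak near $x_i$ with mass $\nu_i$ and height proportional to $1/u_i$. Put

$$K_{ij}=\min\{q(x_i,x_j)u_j,\ q(x_j,x_i)u_i\},\qquad (G\varphi)_i=\sum_jK_{ij}\nu_j(\varphi_j-\varphi_i),$$

$$a_i=\sum_jK_{ij}\nu_j,\qquad a_*=\min_{y\in\mathsf X}\sum_jq(y,x_j)u_j\nu_j .$$

The generator $G$ is irreducible and reversible with respect to $\nu$. Its spectral gap is

$$\gamma=\min_{\psi\text{ non-constant}}\frac{\sum_i\nu_ia_i\psi_i^2-\sum_{i,j}\nu_i\nu_jK_{ij}\psi_i\psi_j}{\operatorname{Var}_\nu\psi}.\tag{3}$$

Fix $s>0$ with $s\max_ia_i<1/2$, and let $M=I+sG$. This is a transition matrix with positive eigenvalues.

Call $R\subset S\times S$ *invariant* if, for each $(i,j)\in R$, some coupling of $M(i,\cdot)$ and $M(j,\cdot)$ is concentrated on $R$. For such a pair, and any $U,V\subset S$,

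$$\begin{aligned}M(i,U)>M(j,V)&\ \Longrightarrow\ R\text{ meets }U\times V^c,\\ M(i,U)<M(j,V)&\ \Longrightarrow\ R\text{ meets }U^c\times V.\end{aligned}\tag{4}$$

A model is an *obstruction* if it satisfies two conditions.

* **(O1)** $\gamma<a_*$, and $\gamma<a_i$ for every $i$.
* **(O2)** There is an eigenvector $\varphi$, with $G\varphi=-\gamma\varphi$, such that no invariant $R\subset\{(i,j):\varphi_i\ge\varphi_j\}$ contains a pair with $\varphi_i>\varphi_j$.

Condition (O1) ensures that movement between peaks, rather than a long run of rejections, governs the convergence rate. To interpret (O2), note that under every coupling the mean of $\varphi(X_n)-\varphi(Y_n)$ decays at the rate given by $\gamma$. If this difference is forced to change sign, its absolute mean decays more slowly. This mechanism is due to Burdzy and Kendall (2000). Our task is to produce it from an arbitrary dependence of $q(x,y)$ on $x$.

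### 2.2. Two obstructions

Write $q_0=\min q$, $q_-(x)=\min_yq(y,x)$ and $q_+(x)=\max_yq(y,x)$.

Both constructions use *heavy* types, each of small mass $\delta$, and *light* types, each with $u_i$ equal to a large number $L$. Once $L$ is large enough,

$$K_{yi}=q(x_y,x_i)u_i\quad(y\text{ light},\ i\text{ heavy}),\qquad K_{yy'}\ge Lq_0\quad(y,y'\text{ light}).\tag{5}$$

Moreover $a_*$, and $a_y$ for each light $y$, are at least $Lq_0$ times the total light mass.

**Lemma 2.1.** *Suppose that there are $x_A,x_B,z\in\mathsf X$ and $t>0$ such that, with $K=\min\{q(x_A,x_B),\,t\,q(x_B,x_A)\}$,*

(a) $t\,q(z,x_A)<q(z,x_B)$;

(b) $q_-(x_B)<K<t\,q_+(x_A)$;

(c) *either $q(x_A,x_A)>q(z,x_A)$ or $q(x_A,x_A)=q_+(x_A)$.*

*Then there is an obstruction.*

**Proof.** Take heavy types $A,B$ at $x_A,x_B$, with $u_A=t$ and $u_B=1$. Take three light types:

* type 0 at $z$, with mass $1-2\eta-2\delta$;
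* type 1 at a minimizer of $q(\cdot,x_B)$, with mass $\eta$;
* type 2 at a maximizer of $q(\cdot,x_A)$, with mass $\eta$.

By (5) and (b),

$$K_{1B}<K_{AB}<K_{2A}.\tag{6}$$

Let $a_A^0,a_B^0$ be the limits of $a_A,a_B$ as $\delta\to0$. By (a), we can fix $\eta<1/4$ so small that $a_A^0<a_B^0$. Under the first alternative in (c), we also arrange that $a_A^0<K_{AA}$. Next fix $L$ so that (5) holds and $Lq_0\eta>a_B^0$. Finally, take $\delta$ sufficiently small.

We have $K_{AA}>a_A$. Under the first alternative in (c) this was just arranged. Under the second, $K_{Aj}\le t\,q(x_j,x_A)\le K_{AA}$ for all $j$, and $K_{AB}<K_{AA}$ by (b). Taking $\psi=\mathbb 1_A$ in (3) now gives

$$\gamma\le\frac{a_A-\delta K_{AA}}{1-\delta}<a_A .$$

Since $a_A$ is smaller than $a_*$ and all the other $a_i$, (O1) holds.

In the limit $\delta=0$, no type jumps into $A$ or $B$. The eigenvalues of $-G$ are then $0$, $a_A^0$, $a_B^0$, and two eigenvalues of the light chain, which are at least $Lq_0$. The eigenvector for $a_A^0$ is $\mathbb 1_A$. Hence, for small $\delta$, the eigenvalue $\gamma$ is simple and has an eigenvector $\varphi$ with a strict positive maximum at $A$.

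Suppose that an invariant $R\subset\{\varphi_i\ge\varphi_j\}$ contains a pair $(i,j)$ with $\varphi_i>\varphi_j$. By the strict maximum,

$$(l,A)\notin R\quad\text{for all }l\ne A.\tag{7}$$

We claim that $(A,l)\in R$ for some $l\ne A$. Otherwise two chains started at $(i,j)$ and coupled within $R$ would visit $A$ at exactly the same times, so that $M^n(i,A)=M^n(j,A)$ for every $n$. Comparing the coefficients of $(1-s\gamma)^n$ in the spectral expansions would give $\varphi_i\varphi_A=\varphi_j\varphi_A$, which is false.

We now apply (4) repeatedly. The rate from $B$ into the light types exceeds $a_A$, so from the pair $(A,B)$ the second chain must sometimes move to a light type while the first stays put. Hence $R$ contains $(A,y)$ for some light $y$.

The rate between any two light types exceeds both $a_A$ and $a_B$. So, for $i\in\{A,B\}$, if $(i,y)\in R$ for one light $y$, then $(i,y)\in R$ for every light $y$. In particular $(A,1)\in R$.

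By (6), $M(A,B)>M(1,B)$, so $(B,l)\in R$ for some $l\ne B$. By (7) this $l$ is light, and therefore $(B,2)\in R$. By (6) again, $M(B,A)<M(2,A)$, so $(l,A)\in R$ for some $l\neq A$. This contradicts (7) and proves (O2). □

The second construction handles candidates that prefer to move away from the current state.

**Lemma 2.2.** *Suppose that $x_0,z,z'$ are interior points with*

$$q(z,x_0)>q(z',x_0)>q(x_0,x_0),$$

*and that $\log q(z,\cdot)$ and $\log q(z',\cdot)$ have different derivatives at $x_0$ in some direction $e$. Then there is an obstruction.*

**Proof.** For $0<\alpha<1$, put

$$b(x)=\alpha q(z,x)+(1-\alpha)q(z',x),\qquad F(x,x')=q(x,x')/b(x').$$

Let $F_1,F_2$ be the derivatives of $F$ at $(x_0,x_0)$, in direction $e$, in its first and second arguments. The derivative of $\log b$ at $x_0$ in direction $e$ is strictly monotone in $\alpha$. We can therefore fix $\alpha$ so that $F_1\ne F_2$.

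Take heavy types $1,2,3$ at $x_i=x_0+i\eta e$. Take two light types, named after their locations $z$ and $z'$, with masses $(1-3\delta)\alpha$ and $(1-3\delta)(1-\alpha)$. Provisionally set $u_i=1/b(x_i)$ for the heavy types. For a sufficiently small $\eta>0$, which we now fix, there is $c>0$ such that

$$K_{zl}>K_{z'l}>K_{il}\quad\text{and}\quad K_{il}<1-2c\qquad(i,l\text{ heavy}),\tag{8}$$

$$K_{11}+K_{22}>2K_{12},\tag{9}$$

$$\text{for any heavy }i\ne j,\text{ some light }y\text{ has }K_{iy}>K_{jy}.\tag{10}$$

Here (8) follows by continuity, since $b(x_0)>q(x_0,x_0)$. For (9), we have $K_{ij}=\min\{F(x_i,x_j),F(x_j,x_i)\}$, and a first-order expansion gives

$$K_{11}+K_{22}-2K_{12}=\eta|F_1-F_2|+o(\eta).$$

For (10), the function $q(z,\cdot)/b$ has non-zero derivative at $x_0$ in direction $e$. So the three numbers $K_{iz}$ are distinct, while $\alpha K_{iz}+(1-\alpha)K_{iz'}=1$.

We next adjust $u=(u_1,u_2,u_3)$ so that $a_1=a_2=a_3=1$ exactly. This requires

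$$u_i=\frac{1-\delta\sum_{l=1}^3K_{il}(u)}{(1-3\delta)\,b(x_i)},\qquad i=1,2,3.$$

Each $K_{il}$ is Lipschitz in $u$. For small $\delta$, the right side is therefore a contraction of a closed neighbourhood of the provisional values. Its fixed point lies within $O(\delta)$ of them, so (8)–(10) persist. From now on $L$ is taken large and then $\delta$ small.

Taking $\psi=\mathbb 1_1-\mathbb 1_2$ in (3) gives

$$\gamma\le1-\tfrac\delta2(K_{11}+K_{22}-2K_{12})<1,$$

and (O1) follows.

Let $\varphi$ be an eigenvector for $\gamma$ with $\max|\varphi_i|=1$. We show that its extreme values occur only at heavy types. The constants in the following error terms do not depend on $L$ or $\delta$. Subtracting the eigenvalue equations at $z$ and $z'$ gives

$$\big((1-3\delta)K_{zz'}-\gamma\big)(\varphi_z-\varphi_{z'})=O(\delta).$$

Since $\sum_i\nu_i\varphi_i=0$, both $\varphi_z$ and $\varphi_{z'}$ equal $-\delta(\varphi_1+\varphi_2+\varphi_3)+O(\delta/L+\delta^2)$. The eigenvalue equation at a heavy type $i$ then reads

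$$(1-\gamma)\varphi_i=\delta\sum_{l=1}^3(K_{il}-1)\varphi_l+O(\delta/L+\delta^2).\tag{11}$$

The light values are $O(\delta)$, so after a change of sign we may assume that $\varphi_i=1$ for some heavy $i$. If all heavy values were at least $-c/2$, the sum in (11) would be at most $-c$ by (8), whereas the left side is positive. Hence some heavy value is below $-c/2$. The sets $S^+$ and $S^-$ on which $\varphi$ is largest and smallest thus consist of heavy types.

Let $R\subset\{\varphi_i\ge\varphi_j\}$ be invariant. It meets neither $(S^+)^c\times S^+$ nor $S^-\times(S^-)^c$. We use (4) to show that $R$ lies in the diagonal. Below, $i,j,l$ are heavy and $y,y'$ are light.

1. By (8), $z$ enters both $S^-$ and $S^+$ faster than $z'$ does. The first fact excludes $(z,z')$ from $R$, and the second excludes $(z',z)$.

2. If $(i,y)\in R$, then $i\in S^+$, since otherwise $M(i,S^+)<M(y,S^+)$ by (8). Likewise $(y,j)\in R$ implies $j\in S^-$.

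3. Suppose $(i,j)\in R$ with $i\ne j$, and take $y$ from (10). For small $\delta$, $M(i,y)$ exceeds the probability of moving from $j$ to $y$ or to another heavy type. So $R$ contains either $(y,j)$ or a pair of distinct light types, and step 1 excludes the latter. Symmetrically, $(i,y')\in R$ for some $y'$.

4. Suppose $(i,y)\in R$ and $l\ne i$. Since $M(i,l)<M(y,l)$, some off-diagonal pair in $R$ has second entry $l$. By step 3 we may take its first entry to be light, and then $l\in S^-$ by step 2. Symmetrically, if $(y,j)\in R$ and $l\ne j$, then $(l,y')\in R$ for some $y'$, and $l\in S^+$.

If $R$ has an off-diagonal pair, steps 1, 3 and 4 show that it contains pairs of both forms $(i,y)$ and $(y',j)$. By step 4, a heavy type other than $i$ and $j$ then lies in both $S^-$ and $S^+$. This is impossible, so (O2) holds. □

### 2.3. The lower bound

**Theorem 2.3.** *Let $q$ be a candidate that is not independent, and let $m_0\ge1$. Then there is a non-empty set of targets, open in the uniform norm, for each of which the following hold for $1\le m\le m_0$.*

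(a) *There are states $x,y$ and a number $\kappa>\rho$ such that every co-adapted coupling of two chains with law $P^m$, started at $x$ and $y$, satisfies*

$$\mathsf P(X_n\ne Y_n)\ge\kappa^{mn}\qquad\text{for all }n.$$

*In particular, $\mathsf P(T>n)\ge\kappa^n$ for every update function of $P$.*

(b) *There is no connected ordering in which $P^m$ is monotone.*

**Proof.** By Theorem A in the Appendix, it is enough to find an obstruction. There are three cases, according to where $q(x,x)$ lies in the range of $q(\cdot,x)$.

*Case* (i): $q(x,x)=q_+(x)$ for all $x$.

Choose $x_B$ for which $q(\cdot,x_B)$ is not constant. By the intermediate value theorem there is $x_A$ with $q_-(x_B)<q(x_A,x_B)<q(x_B,x_B)$. Put $z=x_B$, and choose $t$ so that

$$q(x_A,x_B)<t\,q(x_B,x_A)<q(x_B,x_B).$$

Then $K=q(x_A,x_B)$, and Lemma 2.1 applies with the second alternative in (c).

*Case* (ii): $q_-(x)<q(x,x)<q_+(x)$ for some $x$.

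Put $x_A=x_B=x$, let $z$ minimize $q(\cdot,x)$, and choose $t$ with $q_-(x)/q(x,x)<t<1$. Then $K=t\,q(x,x)$, and Lemma 2.1 applies with the first alternative in (c).

*Case* (iii): neither of the above.

Put $H(y,x)=q(y,x)/q(x,x)$. Since (i) fails, $H(z,x)>1$ for some $z$ and $x$, which by continuity may be taken interior. Along the segment from $x$ to $z$, the function $H(z,\cdot)$ passes from a value above one to the value one. So at some point $x_0$ of this segment it exceeds one and has non-zero derivative in the direction $e=z-x$.

For all $x'$ near $x_0$ we have $H(z,x')>1$. Since (ii) fails, it follows that $H(y,x')\ge1$ for every $y$ and all such $x'$.

Let $z^*$ be the first point of the segment from $z$ to $x_0$ at which $H(z^*,x_0)=1$. The function $H(z^*,\cdot)$ has a local minimum at $x_0$, so its derivative there vanishes. Take $z'$ on the segment slightly before $z^*$. Then $1<H(z',x_0)<H(z,x_0)$. The derivative of $\log H(z',\cdot)$ at $x_0$ in direction $e$ can be made as small as we please, so it differs from that of $\log H(z,\cdot)$. Hence Lemma 2.2 applies. □

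Combining this with the results recalled in Section 1.2 gives the converse.

**Corollary 2.4.** *For a candidate $q$, the following are equivalent.*

1. *$q$ is independent.*
2. *For every target, the MH chain has a rate-optimal update function.*
3. *For every target, the MH chain is monotone in some connected ordering.*

Since the set of targets in Theorem 2.3 is open, it is enough to assume statement 2 or 3 for smooth targets.

**Remarks.** The closest earlier work is that of Burdzy and Kendall (2000). They call a coupling efficient when it attains the spectral gap, relate inefficiency to the two chains exchanging places, and give finite examples and counterexamples. Lemma A.1 below is a form of their argument that is uniform over couplings. Kumar and Ramesh (2001) show that Markovian couplings can be exponentially slow for the Jerrum–Sinclair chain. In the other direction, Salez (2023) identifies the spectral gap of a finite monotone chain with its best one-step contraction rate. What Theorem 2.3 adds is that *every* dependent candidate in our class is inefficient for some targets.

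For the IMH chain, Wang (2022) gives the exact distance to stationarity. Deligiannidis et al. (2024) prove that its natural coupling is maximal at all times, and remark that they know of no other MCMC algorithm with this property. Corollary 2.4 shows that, within our class, even the much weaker property of attaining the geometric rate for all targets belongs to the IMH chain alone. Banerjee and Kendall (2017) prove rigidity results in a similar spirit for exactly maximal couplings of diffusions.

The loss in rate is bounded in terms of the dependence of $q$ on the current state. Let $\Lambda=\max_x q_+(x)/q_-(x)$, and let $\beta=\min q_-/\pi$ be attained at $l$. Since $p(x,y)\ge\beta\pi(y)$, the splitting construction of Murdoch and Green (1998) gives an update function with $\mathsf P(T>n)\le(1-\beta)^n$. On the other hand, by (1),

$$1-\rho\le1-r(l)\le\int q(y,l)\frac{\pi(y)}{\pi(l)}\,dy\le\Lambda\beta .$$

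Write $\kappa_*=\inf_f\liminf_n\mathsf P(T>n)^{1/n}$ for the best coupling rate. Then every dependent candidate satisfies

$$1<\sup_\pi\frac{1-\rho}{1-\kappa_*}\le\Lambda .\tag{12}$$

Our proof gives no useful estimate of the margin in the first inequality. Note also that $q$ is fixed before the target is chosen, so candidates built from the target, such as Langevin proposals, are not covered.

## 3. Examples

### 3.1. Example: a Gaussian random walk

Let $\mathsf X=[-2,2]$, and let $q(x,\cdot)$ be the $N(x,1)$ density. This is Case (i), and we may take $x_B=z=0$, $x_A=1$ and any $t\in(1,e^{1/2})$. The target has heavy peaks near $0$ and $1$, and light peaks near $0$, $1$ and $2$.

The forced exchange is easy to follow. While the first chain waits on the heavy peak near $1$, the second visits the light peak near $2$. The first chain is now the more likely to propose the heavy peak near $0$, so it must sometimes move there alone. The second chain then visits the light peak near $1$, from which it is the more likely to enter the peak that the first has left.

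Neither Case (i) nor the Appendix uses differentiability. The conclusions of Theorem 2.3 therefore also hold for Laplace increments, for instance.

### 3.2. Example: nearly independent candidates

On $[0,1]$, with $0<|\alpha|<1$, consider

$$q(x,y)=\tfrac12\{1+\alpha(y-x)^2\}\qquad\text{and}\qquad q(x,y)=\tfrac12(1+\alpha x).$$

The first falls under Case (i) when $\alpha<0$, and under Case (iii) when $\alpha>0$. The second falls under Case (ii), although its proposals in $\mathsf X$ are uniform and only their frequency depends on the current state.

In each case $\Lambda\le(1-|\alpha|)^{-1}$. By (12), the worst-case loss vanishes as $\alpha\to0$, but it is strictly positive for every $\alpha\ne0$.

### 3.3. Example: a space with two pieces

Corollary 2.4 fails on a disconnected space. Let $\mathsf X$ be the union of two disjoint compact convex bodies $\mathsf X_1$ and $\mathsf X_2$. Let $g$ be a smooth positive density on $\mathsf X$, and for $0<\alpha<1$ put

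$$q(x,y)=\alpha g(y)+(1-\alpha)\frac{g(y)\mathbb 1_{\mathsf X_b}(y)}{\int_{\mathsf X_b}g},\qquad x\in\mathsf X_b .$$

Given any target, let $w=\pi/g$. Place $\mathsf X_1$ below $\mathsf X_2$, order $\mathsf X_1$ by decreasing $w$, and order $\mathsf X_2$ by increasing $w$. Maximizers $l_1,l_2$ of $w$ on the two pieces are then least and greatest elements.

The update is as follows. With probability $\alpha$, offer one draw from $g$ to every state. Otherwise, for each $b$, offer the states of $\mathsf X_b$ one draw from $g$ conditioned on $\mathsf X_b$. With a common uniform variable $U$, a state $x$ accepts the offer $y$ when $w(x)\le w(y)/U$. This is the MH rule for $q$. The states that accept $y$ form an order interval containing $y$, and collapsing such an interval onto $y$ preserves the ordering. So the chain is monotone.

The update is also rate-optimal. Run the paths from $l_1$ and $l_2$ forward. Let $\sigma$ be the first step at which they start in the same piece and the one with larger $w$ accepts its offer. At that step every path accepts the same offer, so $\mathsf P(T>n)\le\mathsf P(\sigma>n)$.

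By monotonicity, the two paths lie in different pieces at time $n$ with probability $P^n(l_2,\mathsf X_2)-P^n(l_1,\mathsf X_2)\le d(n)$. Using (1),

$$\mathsf P(\sigma>n+1)\le d(n)+\rho\,\mathsf P(\sigma>n).$$

Hence

$$d(n)\le\mathsf P(T>n)\le\rho^n+\sum_{j<n}d(j)\rho^{n-1-j},$$

and $\mathsf P(T>n)^{1/n}\to\rho$ for every target.

## Appendix A. From finite models to MH chains

We first turn the qualitative condition (O2) into an inequality that survives perturbation.

**Lemma A.1.** *For any obstruction there are $\mu\in(0,\gamma)$ and a function $D\ge0$ on $S\times S$, not identically zero, with the following properties.*

(a) *If $0<s'\le s$ and $\omega$ is a coupling of rows $i$ and $j$ of $I+s'G$, then $\omega(D)\ge(1-s'\mu)D(i,j)$.*

(b) *$D(i,j)=0$ whenever rows $i$ and $j$ of $K$ are equal, and in particular when $i=j$.*

**Proof.** For $D\ge0$, let $WD(i,j)$ be the minimum of $\omega(D)$ over couplings $\omega$ of $M(i,\cdot)$ and $M(j,\cdot)$. The operator $W$ is monotone, positively homogeneous and superadditive, and it preserves symmetry.

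Put $\theta=1-s\gamma$, $\Delta(i,j)=\varphi_i-\varphi_j$ and $D_0=|\Delta|$. Every coupling has $\omega(\Delta)=\theta\Delta(i,j)$, so $WD_0\ge\theta D_0$. The functions $D_n=\theta^{-n}W^nD_0$ therefore increase with $n$. The sets $R_n=\{D_n=\Delta\}$ decrease, and so equal a fixed set $R$ for all $n\ge N$, for some $N\ge1$.

Take $(i,j)\in R$, and let $\omega$ attain $WD_N(i,j)$. Then

$$\omega(D_N)=\theta D_{N+1}(i,j)=\theta\Delta(i,j)=\omega(\Delta).$$

As $D_N\ge\Delta$, the coupling $\omega$ is concentrated on $R$. Thus $R$ is invariant, and it is contained in $\{\Delta\ge0\}$.

By (O2) and symmetry, $D_N>D_0$ wherever $D_0>0$. Hence $W^ND_0\ge\theta_1^ND_0$, where $\theta_1=1-s\mu$ for some $\mu\in(0,\gamma)$. Set

$$D=\sum_{n=0}^{N-1}\theta_1^{-n}W^nD_0 .$$

Superadditivity gives $WD\ge\theta_1D$, which is (a) for $s'=s$.

For $s'<s$, a coupling $\omega$ as in (a) puts mass at least $1-s'(a_i+a_j)$ on $(i,j)$. So $\delta_{(i,j)}+(s/s')(\omega-\delta_{(i,j)})$ is non-negative, and it is a coupling of the corresponding rows of $M$. Applying the case $s'=s$ to it proves (a).

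Each $W^nD_0$ vanishes on the diagonal, and hence so does $D$. If rows $i$ and $j$ of $K$ are equal, we can couple the two chains so that they move to a common type with probability $sa_i$ and otherwise stay put. Then $(1-s\mu)D(i,j)\le(1-sa_i)D(i,j)$. Since $\mu<a_i$ by (O1), this proves (b). □

**Theorem A.** *If $q$ admits an obstruction, then the conclusions of Theorem 2.3 hold.*

**Proof.** Take $\mu$ and $D$ from Lemma A.1, and fix $\mu<\mu'<\lambda<\lambda'<\gamma$.

*The targets.* For small $\varepsilon>0$, choose disjoint closed balls $C_i'$ in the interior of $\mathsf X$, shrinking to the points $x_i$ as $\varepsilon\to0$. Choose them to contain slightly smaller concentric closed balls $C_i$, with

$$\operatorname{vol}C_i=\varepsilon u_i\nu_i,\qquad \operatorname{vol}(C_i'\setminus C_i)\le\varepsilon^2 .$$

Write $C=\bigcup_iC_i$. Let $h$ be continuous, equal to $1/u_i$ on $C_i$, equal to $\varepsilon^2$ outside $\bigcup_iC_i'$, and between these two values on $C_i'\setminus C_i$.

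Let $\pi$ be any target whose ratio to $h/\int h$ lies everywhere in $(1-\varepsilon,1+\varepsilon)$. These targets form a non-empty open set. All estimates below are uniform over this set and over the states concerned.

From the definition of $p$,

$$p(x,y)=K_{ij}/u_j+o(1),\qquad x\in C_i,\ y\in C_j,\tag{13}$$

and the probability of leaving $C$ in one step is $O(\varepsilon^2)$. Let $U_j$ be the uniform law on $C_j$, and define a chain on $C$ by

$$\tilde P(x,\cdot)=(1-\varepsilon a_i)\delta_x+\varepsilon\sum_jK_{ij}\nu_jU_j,\qquad x\in C_i .$$

Then

$$\|P(x,\cdot)-\tilde P(x,\cdot)\|=o(\varepsilon),\qquad x\in C.\tag{14}$$

For $x\in C_i'\setminus C_i$, the right side of (13) is still a lower bound, so $P(x,C)\ge\varepsilon(a_i-o(1))$. For $x$ outside all the $C'_i$, every proposal in $C$ is accepted, so $P(x,C)\ge\varepsilon(a_*-o(1))$. By (O1), for small $\varepsilon$,

$$P(x,C)\ge\varepsilon\gamma,\qquad x\notin C.\tag{15}$$

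*The convergence rate.* Put $\tilde\pi=\sum_j\nu_jU_j$. For $x\in C_i$, the law $\tilde P^n(x,\cdot)$ is within $(1-\varepsilon a_i)^n$ of

$$U_i\tilde P^n=\sum_j(I+\varepsilon G)^n(i,j)\,U_j .$$

By (O1) and the spectral expansion of $G$, we obtain $\|\tilde P^n(x,\cdot)-\tilde\pi\|\le c_1e^{-\gamma\varepsilon n}$, where $c_1\ge1$ does not depend on $\varepsilon$.

Let $\tau$ be the time at which the MH chain first enters $C$. By (15), $\mathsf E_xe^{\lambda'\varepsilon\tau}\le c_2$, uniformly in $x$ and in small $\varepsilon$. The strong Markov property and (14) give, for every $x\in\mathsf X$,

$$\|P^n(x,\cdot)-\tilde\pi\|\le c_1\mathsf E_xe^{-\lambda'\varepsilon(n-\tau)}+n\,o(\varepsilon)\le c_1c_2e^{-\lambda'\varepsilon n}+n\,o(\varepsilon).$$

The event $\{\tau>n\}$ is covered here because $c_1\ge1$.

Fix $t$ with $4c_1c_2e^{-\lambda't}<e^{-\lambda t}$, and take $n=\lceil t/\varepsilon\rceil$. For small $\varepsilon$ we get $d(n)\le e^{-\lambda\varepsilon n}$, and therefore

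$$\rho\le e^{-\lambda\varepsilon}<\kappa,\qquad\text{where }\kappa=e^{-\mu'\varepsilon}.$$

*Part* (a). Put $D(x,y)=D(i,j)$ on $C_i\times C_j$, and $D(x,y)=0$ outside $C\times C$. Let $m\le m_0$. By (14), for a chain started in $C_i$, the index of the ball occupied after $m$ steps has a law within $o(\varepsilon)$ of row $i$ of $I+m\varepsilon G$. Here we use an extra index for $\mathsf X\setminus C$.

Let $(X',Y')$ be any coupling of $P^m(x,\cdot)$ and $P^m(y,\cdot)$, where $x\in C_i$ and $y\in C_j$. Changing the two indices on an event of probability $o(\varepsilon)$ turns them into a coupling of rows $i$ and $j$ of $I+m\varepsilon G$. By Lemma A.1(a),

$$\mathsf E\,D(X',Y')\ge(1-m\varepsilon\mu)D(x,y)-o(\varepsilon).$$

The positive values of $D$ are bounded away from zero, and $\mu<\mu'$. So for small $\varepsilon$ we have $\mathsf E\,D(X',Y')\ge\kappa^mD(x,y)$ whenever $D(x,y)>0$. The same inequality is trivial when $D(x,y)=0$.

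Now start a co-adapted coupling at a pair $(x,y)$ that maximizes $D$. Iterating the inequality and dividing by $\max D$ gives

$$\mathsf P\big(D(X_n,Y_n)>0\big)\ge\kappa^{mn}.\tag{16}$$

As $D$ vanishes on the diagonal, (16) and (2) prove (a).

*Part* (b). Suppose that $P^m$ is monotone in a connected ordering. Join the states $x,y$ just chosen by a sequence $x=v_0,v_1,\dots,v_J=y$ of successively comparable states.

By Strassen (1965), two laws on a compact metric space that are ordered on the closed increasing sets of a closed preorder have a coupling concentrated on that preorder. Thus, for $v\preccurlyeq v'$, there are order-preserving couplings of $P^m(v,\cdot)$ and $P^m(v',\cdot)$. They form a compact set with closed graph in $(v,v')$, so one of them can be selected measurably.

Glue these couplings along the sequence, drawing the next state of each chain conditionally on that of its predecessor. This gives co-adapted chains $X^0,\dots,X^J$, started at $v_0,\dots,v_J$, in which each neighbouring pair keeps its initial order. For the increasing function $g=\sum_j2^{-j}g_j$, which takes values in $[0,1]$, we then have

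$$\mathsf E\,|g(X^i_n)-g(X^{i-1}_n)|=|P^{mn}g(v_i)-P^{mn}g(v_{i-1})|\le d(mn).\tag{17}$$

By Lemma A.1(b) and (13), there is $c_3>0$ such that $D(v,v')>0$ implies $\|p(v,\cdot)-p(v',\cdot)\|_\infty\ge c_3$. The set

$$\{(v,v'):\ v\preccurlyeq v',\ \|p(v,\cdot)-p(v',\cdot)\|_\infty\ge c_3/J\}$$

is compact and contains no tied pair. Hence $g(v')-g(v)\ge c_4$ on it, for some $c_4>0$.

If $D(X^0_n,X^J_n)>0$, the triangle inequality places some neighbouring pair, taken in increasing order, in this set. By (16), (17) and Markov's inequality,

$$\kappa^{mn}\le J\,d(mn)/c_4\qquad\text{for all }n .$$

This contradicts $\kappa>\rho$. □
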